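\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uC}{\underline{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\begin{document}
\title{On the Critical Look-Ahead of Finite-State Multiple Access Channels with Weak Noisy State Information at the Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a memoryless finite-state multiple access channel with i.i.d.\ states known to the receiver and conditionally independent noisy state observations at the encoders, past observations do not increase the sum-rate capacity. We ask how far into the future the encoders must see before weak observations, of strength $\eps\to0$, become useful. For channels with positive transition probabilities and distinguishable input pairs, there is a sharp threshold at look-ahead $2\pi(\ln 2)^2/(d\eps)^2$, where $d$ is an explicit single-letter constant, assumed nonzero. Below the threshold the sum-rate capacity is exactly that of uninformed encoders, and above it the capacity is strictly larger. For the same channels we find the non-causal sum-rate capacity up to $o(\eps^2)$, and we show that, with a single user, feedback lowers the critical look-ahead to order $1/\eps$.
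\end{abstract}

\section{Introduction and Literature Review}
The value of channel state information at a transmitter (CSIT) depends on how accurate it is and on how early it arrives. For one user and independent identically distributed (i.i.d.) states, the causal case was solved by Shannon \cite{Shannon} and the non-causal case by Gel'fand and Pinsker \cite{GP}. Noisy observations are treated in \cite{Salehi}, \cite{Caire}. Between the two cases lies an encoder that sees $L$ steps ahead, for which no general single-letter formula is known; see \cite{WEG} for the source coding counterpart. Feedback is useless at both extremes (see \cite{MW} for the non-causal one). Whether it helps in between was left open in \cite{SSP}, and a channel with one-step look-ahead on which it does was recently given in \cite{FB}.

For the finite-state multiple access channel (FS-MAC), Jafar \cite{Jafar} found the sum-rate capacity with independent causal observations. Como and Y\"uksel \cite{CY} found the capacity region with quantized causal observations and complete state information at the receiver (CSIR). \c{S}en, Como, Y\"uksel and Alajaji \cite{SCYA} allowed noisy observations that are conditionally independent given the state. They proved that memoryless Shannon strategies achieve the sum-rate capacity, so that past observations can be discarded. When the receiver knows what the encoders observe, future observations can be discarded as well \cite{SAYC}; see also \cite{LNW}. In the model of \cite{SCYA} the receiver does not have this knowledge, and one may ask how much of the future can be discarded there.

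The closest earlier result is due to Xu, Chen, Weissman and Zhang \cite{XCWZ}. For a single user with binary input and complete CSIR, they showed that sufficiently noisy causal CSIT leaves the capacity exactly unchanged, with a noise threshold that depends only on the state distribution. They also noted that this fails for non-causal CSIT. We locate the transition between these two behaviors, for two users and arbitrary finite alphabets. Let $L^*(\eps)$ be the least look-ahead at which observations of strength $\eps$ increase the sum-rate capacity. For every channel with positive transition probabilities and distinguishable input pairs, we prove that
\[
\lim_{\eps\to0}\eps^2L^*(\eps)=\frac{2\pi(\ln2)^2}{d^2},
\]
with $d$ given in Definition \ref{def:d} and the limit infinite if $d=0$. The threshold is attained by letting an encoder choose between two words once per block, in the spirit of sign-bit shaping \cite{Forney}. The main work is the converse, which covers sliding windows, unlimited memory of the past, and choices that are only partly visible through the channel noise. It combines the product form of \cite{SCYA} with a sharp entropy inequality for sequences generated with bounded look-ahead (Lemma \ref{lem:ent}).

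Section \ref{main} contains the model, the achievability proof and the converse. Section \ref{beyond} treats the size of the gain and the effect of feedback, and Section \ref{conc} concludes.

We write $v_{[i]}=(v_1,\dots,v_i)$, and $v_{\setminus t}$ for $v_{[n]}$ with its $t$-th entry deleted. The set of distributions on $\mathcal A$ is $\mathcal P(\mathcal A)$, $h$ is the binary entropy, and $y_+=\max(y,0)$. Alphabets are finite and logarithms are natural. ``For small $\eps$'' means for all positive $\eps$ below a bound that may depend on the model and on fixed parameters such as $\tau$ and $\eta$, but not on the code or its length.

\section{On the Critical Look-Ahead of the FS-MAC with Noisy CSIT and Complete CSIR}\label{main}
Encoders $a$ and $b$ hold independent uniform messages $\bW=(W_a,W_b)$ and send $\bX_t=(X_t^a,X_t^b)\in\mathcal X^a\times\mathcal X^b$. The channel is memoryless, and $Y_t$ has law $K_{\bx,s}$ when $\bX_t=\bx$ and $S_t=s$. The triples $(S_t,S_t^a,S_t^b)$ are i.i.d.\ and independent of $\bW$. As in \cite{SCYA},
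\begin{equation}\label{ci}
P_{S,S^a,S^b}=P_S\,P_{S^a|S}\,P_{S^b|S},
\end{equation}
and we take $P_S>0$. For $l\in\{a,b\}$, fix any observation channel $P^l(z|s)$, with output distribution $\mu_l>0$ under $P_S$. Its version of \emph{strength} $\eps$ is
\begin{equation}\label{weak}
P_{S^l|S}(z|s)=(1-\eps)\mu_l(z)+\eps P^l(z|s)=\mu_l(z)\bigl(1+\eps u_l(z,s)\bigr),
\end{equation}
where $u_l(z,s)=P^l(z|s)/\mu_l(z)-1$. An example is a uniform bit observed with crossover probability $(1-\eps)/2$. Note that $\sum_z\mu_l(z)u_l(z,s)=0=\sum_sP_S(s)u_l(z,s)$.

Put $K_{\bx}(y,s)=P_S(s)K_{\bx,s}(y)$. Throughout, there are at least two input pairs and the following hold.
\begin{itemize}
\item[(A1)] $K_{\bx,s}(y)>0$ for all $\bx,s,y$.
\item[(A2)] $K_{\bx}\neq K_{\bx'}$ whenever $\bx\ne\bx'$.
\end{itemize}
Almost every channel with at least two outputs satisfies both.

\begin{definition}
A code of length $n$ with look-ahead $L\in\{0,1,\dots,\infty\}$ consists of encoders
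\[
X_t^l=\phi_t^{(l)}\bigl(W_l,S^l_{[\min(t+L,n)]}\bigr),\qquad l\in\{a,b\},\quad 1\le t\le n,
\]
and a decoder that sees $(Y_{[n]},S_{[n]})$. The sum-rate capacity under vanishing average error probability is $C_L(\eps)$.
\end{definition}

The model of \cite{SCYA} is the case $L=0$. For $p=(p_a,p_b)$ in $\Pi=\mathcal P(\mathcal X^a)\times\mathcal P(\mathcal X^b)$, let $Q_s^p$ be the output law and $F_s(p)$ the mutual information $I(\bX;Y)$ in state $s$ when $\bX\sim p_a\times p_b$. Put $F=\sum_sP_S(s)F_s$. The sum-rate capacity without CSIT is $\uC=\max_\Pi F$, and $\Pi^*$ denotes the set of maximizers. The capacity $C_L(\eps)$ is at least $\uC$ and is nondecreasing in $L$. The \emph{critical look-ahead} is
\[
L^*(\eps)=\inf\{L:C_L(\eps)>\uC\}.
\]

The derivative of $F_s$ as $p_a$ moves toward the point mass at $x$ is
\begin{equation}\label{r}
r_a(x,s;p)=\sum_{x^b}p_b(x^b)D\bigl(K_{(x,x^b),s}\|Q_s^p\bigr)-F_s(p),
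\end{equation}
and $r_b$ is defined symmetrically. Set
\[
\bar r_l(x;p)=\sum_sP_S(s)r_l(x,s;p),\qquad g_l(x,z;p)=\sum_sP_S(s)u_l(z,s)r_l(x,s;p).
\]
We omit $p$ when it is fixed. The function $g_l$ has mean zero in $z$ under $\mu_l$ and in $x$ under $p_l$. By (\ref{weak}), whenever $X-S^l-S$ is a Markov chain,
\begin{equation}\label{mean}
\E\, r_l(X,S)=\E\,\bar r_l(X)+\eps\,\E\, g_l(X,S^l).
\end{equation}
If $p\in\Pi^*$, then $\bar r_l\le0$, and the set $\mathcal E_l(p)=\{x:\bar r_l(x;p)=0\}$ contains the support of $p_l$.

\begin{definition}\label{def:d}
With $\|\cdot\|$ the norm of $L^2(\mu_l)$, let
\[
d=\max_{p\in\Pi^*}\ \max_{l}\ \max_{x,x'\in\mathcal E_l(p)}\|g_l(x,\cdot\,;p)-g_l(x',\cdot\,;p)\|,
\qquad \tau^*=\frac{2\pi(\ln2)^2}{d^2}\in(0,\infty].
\]
\end{definition}

A \emph{block strategy} of length $m$ is a map $(\mathcal S^l)^m\to(\mathcal X^l)^m$. It can be implemented with look-ahead $m-1$. The inner bound of \cite[Theorem 1]{SCYA}, applied to $m$ channel uses at a time, gives
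\begin{equation}\label{block}
C_L(\eps)\ge\frac1mI(T^a,T^b;Y_{[m]}|S_{[m]}),\qquad m\le L+1,
\end{equation}
for random block strategies $T^a,T^b$ independent of each other and of the states and observations.

\begin{theorem}[Achievability]\label{th:ach}
Assume (A1), (A2) and $\tau>\tau^*$. For small $\eps$, we have $C_L(\eps)>\uC$ for all $L\ge\tau/\eps^2$.
\end{theorem}
\begin{proof}
Let $p,l,x,x'$ attain $d$, say with $l=a$. Put $\Delta(z)=g_a(x,z)-g_a(x',z)$ and $m=\lceil\tau/\eps^2\rceil$.

\textbf{\textit{Encoding.}} Let $t^*$ be the block strategy that sends $(x,\dots,x)$ if $\sum_{i\le m}\Delta(S_i^a)\ge0$ and $(x',\dots,x')$ otherwise. With probability $\alpha$ let $T^a=t^*$, and otherwise let $T^a$ be a constant map whose value is drawn from $p_a^m$. Let $T^b$ be a constant map whose value is drawn from $p_b^m$.

\textbf{\textit{Rate Analysis.}} At $\alpha=0$ the mutual information in (\ref{block}) is $m\uC$. By (\ref{r}) for the block channel, its derivative there is
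\[
\E\, D\Bigl(P_{Y_{[m]}|X^b_{[m]},S_{[m]}}\Big\|\prod_iQ_{S_i}\Bigr)-m\uC
=\sum_{i}\E\, r_a(X_i^a,S_i)-I(X^a_{[m]};Y_{[m]}|X^b_{[m]},S_{[m]}),
\]
where everything is computed under $T^a=t^*$. The last mutual information is at most $\ln2$. By (\ref{mean}) and the central limit theorem, the sum equals
\[
\eps\,\E\Bigl(\sum_i\Delta(S_i^a)\Bigr)_+=d\sqrt{\tau/2\pi}+o(1).
\]
Since $\tau>\tau^*$, the derivative is positive for small $\eps$.
\end{proof}

\begin{theorem}[Converse]\label{th:conv}
Assume (A1), (A2) and $0<\tau<\tau^*$. For small $\eps$, we have $C_L(\eps)=\uC$ for all $L\le\tau/\eps^2$.
\end{theorem}

An encoder that reacts to its observations can match its input to the state, but its reaction is noise to the receiver. The price is
\[
J=\sum_{t=1}^nI(\bX_t;Y_t|\bW,S_{[n]},Y_{[t-1]})=I(\bX_{[n]};Y_{[n]}|\bW,S_{[n]}).
\]
To obtain exact equality in Theorem \ref{th:conv}, we must bound the gain and every error term by multiples of $J$. We begin by showing that inputs are predictable when $J$ is small.

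\begin{lemma}\label{lem:pred}
There is a constant $c_0$ such that, for small $\eps$ and every code, there are estimates $\hat\bX_t=\hat\bx_t(\bW,S_{\setminus t},Y_{[t-1]})$ with $\sum_tP(\bX_t\ne\hat\bX_t)\le c_0J$.
\end{lemma}
\begin{proof}
Let $\Omega=(\bW,S_{\setminus t},Y_{[t-1]})$. Then $(\bX_t,\Omega)-(S_t^a,S_t^b)-S_t$ is a Markov chain. For small $\eps$ we have $P_{S|S^a,S^b}\ge P_S/2$, and therefore $P(\bx,\omega,s)\ge P(\bx,\omega)P_S(s)/2$. With $Q_\omega(y,s)=P_S(s)P_{Y_t|\Omega,S_t}(y|\omega,s)$, this gives
\[
I(\bX_t;Y_t|\Omega,S_t)\ge\tfrac12\,\E\, D(K_{\bX_t}\|Q_\Omega).
\]
By (A2), $\rho=\min_{\bx\ne\bx'}\|K_\bx-K_{\bx'}\|_1>0$. Let $\hat\bx_t(\omega)$ minimize $\|K_\bx-Q_\omega\|_1$. For every other $\bx$ this distance is at least $\rho/2$, so $D(K_\bx\|Q_\omega)\ge\rho^2/8$ by Pinsker's inequality. Take $c_0=16/\rho^2$.
\end{proof}

The next lemma bounds the gain in one channel use by a linear functional, with no additive error. For a kernel $k_l(x|z)$ from $\mathcal S^l$ to $\mathcal X^l$, write
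\[
q_l(x)=\sum_z\mu_l(z)k_l(x|z),\quad p_l^s(x)=\sum_zP_{S^l|S}(z|s)k_l(x|z),\quad
\langle k_l,\gamma\rangle=\sum_{x,z}\mu_l(z)k_l(x|z)\gamma(x,z).
\]
Let $M_0=1+\max|g_l(x,z;p)|$, the maximum being over all arguments. For use in Section \ref{beyond}, let
\begin{equation}\label{chi}
\chi=\max_{p\in\Pi^*}\sum_l\sum_xp_l(x)\|g_l(x,\cdot\,;p)\|^2.
\end{equation}

\begin{lemma}\label{lem:lin}
Fix $\eta>0$. For small $\eps$ and all kernels $k_a,k_b$, there are functions $\gamma_l(x,z)$, bounded in absolute value by $M_0$ and of mean zero in $z$ under $\mu_l$, such that
\begin{gather}
\max_{l,x,x'}\|\gamma_l(x,\cdot)-\gamma_l(x',\cdot)\|\le d+\eta,\qquad
\sum_{l,x}q_l(x)\|\gamma_l(x,\cdot)\|^2\le\chi+\eta,\label{size}\\
\sum_sP_S(s)F_s(p^s)\le\uC+\eps\sum_l\langle k_l,\gamma_l\rangle.\label{lin}
\end{gather}
\end{lemma}
\begin{proof}
Put $k_l^\circ(x,z)=k_l(x|z)-q_l(x)$. Then $p_l^s(x)-q_l(x)=\eps\sum_z\mu_l(z)u_l(z,s)k_l^\circ(x,z)$ and $\sum_x\|k_l^\circ(x,\cdot)\|^2=\langle k_l,k_l^\circ\rangle$. By (A1), each $F_s$ has bounded second derivatives on $\Pi$. Taylor's formula and the Cauchy--Schwarz inequality give, for a constant $c'$,
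\begin{equation}\label{taylor}
\Bigl|\sum_sP_S(s)F_s(p^s)-F(q)-\eps\sum_l\langle k_l,g_l(\cdot,\cdot\,;q)\rangle\Bigr|\le c'\eps^2\sum_l\langle k_l,k_l^\circ\rangle.
\end{equation}
It suffices to find mean-zero functions $\gamma_l'$, bounded by $M_0-1$, that satisfy (\ref{size}) with $\eta/2$ and
\begin{equation}\label{goal}
F(q)+\eps\sum_l\langle k_l,g_l(\cdot,\cdot\,;q)-\gamma_l'\rangle\le\uC.
\end{equation}
Indeed, $\gamma_l=\gamma_l'+c'\eps k_l^\circ$ then works for small $\eps$. Since $\Pi$ is compact, we need only treat $q$ in a neighborhood of an arbitrary $p\in\Pi$, chosen independently of $\eps$. If $F(p)<\uC$, take $\gamma_l'=0$.

If $p\in\Pi^*$, fix $x_l\in\mathcal E_l(p)$. Form $\tilde q$ by moving to $x_l$ all the mass that $q_l$ puts outside $\mathcal E_l(p)$, and let $\lambda$ be the total mass moved. Near $p$ we have $\bar r_l(x_l;\cdot)-\bar r_l(x;\cdot)\ge c_p>0$ for all $x\notin\mathcal E_l(p)$. When $q$ is close to $p$, so is the whole segment from $q$ to $\tilde q$. Hence $F(q)\le F(\tilde q)-c_p\lambda\le\uC-c_p\lambda$.

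Let $\gamma_l'(x,\cdot)$ be $g_l(x,\cdot\,;q)$ for $x\in\mathcal E_l(p)$ and $g_l(x_l,\cdot\,;q)$ otherwise. The second term in (\ref{goal}) is at most $2M_0\eps\lambda\le c_p\lambda$. The bounds (\ref{size}) hold near $p$ by continuity.
\end{proof}

Next we trade mutual information for entropy, using a quantizer with no delay.

\begin{lemma}\label{lem:quant}
For every $\eta\in(0,1)$ and $N$ there is a constant $A$ with the following property. Let $X_1,\dots,X_n$ and $\hat X_1,\dots,\hat X_n$ take values in an alphabet of size at most $N$, where each $\hat X_t$ is a function of a random variable $Y$. Then there are letters $\tilde X_t$, each a function of $X_{[t]}$, such that
\[
(1-\eta)H(\tilde X_{[n]})\le I(X_{[n]};Y),\qquad P(\tilde X_t\ne X_t)\le A\,P(\hat X_t\ne X_t).
\]
\end{lemma}
\begin{proof}
Define $\tilde X_t$ recursively. Conditionally on $\tilde X_{[t-1]}=w$, let $x_w$ be a most likely value of $X_t$, and put $\alpha=P(X_t\ne x_w|w)$ and $\beta=P(X_t\ne\hat X_t|w)$. Set $\tilde X_t=x_w$ if $\alpha\le A\beta$, and $\tilde X_t=X_t$ otherwise. The second claim is immediate.

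In the first case $\tilde X_t$ has zero conditional entropy. In the second case $\beta<\alpha/A$. Since $\alpha\le1-1/N$, we have $\ln(1/\alpha)\ge1/N$, and Fano's inequality gives
\[
H(X_t|Y,w)\le\beta\ln\frac{eN}{\beta}\le\frac\alpha A\ln\frac{eNA}{\alpha}
\le\frac{1+N\ln(eNA)}{A}\,\alpha\ln\frac1\alpha\le\eta H(X_t|w)
\]
for large $A$. By the chain rule, $H(\tilde X_{[n]}|Y)\le\eta H(\tilde X_{[n]})$. Thus $(1-\eta)H(\tilde X_{[n]})\le I(\tilde X_{[n]};Y)\le I(X_{[n]};Y)$.
\end{proof}

The last two lemmas produce the constant $\tau^*$, and they share the following setting. Fix an alphabet $\mathcal X$ and positive numbers $M,\delta,\kappa$ with
\begin{equation}\label{kappa}
\delta<\sqrt{2\pi}\,\kappa\ln2 .
\end{equation}
Let $Z_1,Z_2,\dots$ be independent, and let the functions $\gamma_i$ satisfy, for all $x,x'\in\mathcal X$,
\begin{equation}\label{rew}
|\gamma_i|\le M,\qquad\E\,\gamma_i(x,Z_i)=0,\qquad\E\bigl(\gamma_i(x,Z_i)-\gamma_i(x',Z_i)\bigr)^2\le\delta^2 .
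\end{equation}
For a word $\sigma\in\mathcal X^m$ and $\nu,R\in\mathcal P(\mathcal X^m)$, put
\[
\Gamma_\sigma=\sum_{i=1}^m\gamma_i(\sigma_i,Z_i),\qquad\Gamma_\nu=\sum_\sigma\nu(\sigma)\Gamma_\sigma,\qquad
\ell(\nu,R)=\sum_\sigma\nu(\sigma)\ln\frac1{R(\sigma)} .
\]
Let $\mathcal V(R,\beta)$ be the class of maxima of finitely many functions $b+\Gamma_\nu$ with $b\in\mathbb R$ and $\ell(\nu,R)\le\beta m$. It is closed under maxima and under adding constants.

The next proof uses the resampling device of Efron and Stein \cite{ES}. The principle that a function whose gradients have low complexity is nearly linear is familiar from nonlinear large deviations \cite{CD}, \cite{Eldan}.

\begin{lemma}\label{lem:max}
There are $\beta>0$ and $m_1$, depending only on $M,\delta,\kappa$, such that for all $m\ge m_1$, all $R$ and all $v_1,v_2\in\mathcal V(R,\beta)$,
\[
e^{\E\max(v_1,v_2)/c}\le e^{\E v_1/c}+e^{\E v_2/c},\qquad c=\kappa\sqrt m .
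\]
\end{lemma}
\begin{proof}
By symmetry assume $\theta=(\E v_1-\E v_2)/\sqrt m\ge0$. The variable $\xi=(v_2-v_1)/\sqrt m+\theta$ has mean zero, and the claim is equivalent to
\begin{equation}\label{logis}
\E(\xi-\theta)_+\le\Lambda(\theta):=\kappa\ln(1+e^{-\theta/\kappa}).
\end{equation}

\emph{Step 1: large $\theta$.} Changing one $Z_i$ changes $\xi$ by at most $4M/\sqrt m$. McDiarmid's inequality \cite{McD} gives $P(\xi>y)\le e^{-y^2/(8M^2)}$ for $y>0$. This is at most $1/(1+e^{y/\kappa})=-\Lambda'(y)$ for all $y\ge\theta_0$, where $\theta_0$ depends only on $M$ and $\kappa$. Integration proves (\ref{logis}) for $\theta\ge\theta_0$.

\emph{Step 2: linearization.} Let $v=\max_j(b_j+\Gamma_{\nu_j})\in\mathcal V(R,\beta)$. For $\lambda>0$ we have $\lambda\Gamma_{\nu_j}\le\beta m+\ln\sum_\sigma R(\sigma)e^{\lambda\Gamma_\sigma}$. Hoeffding's lemma gives $\E e^{\lambda\Gamma_\sigma}\le e^{\lambda^2M^2m/2}$. Using Jensen's inequality and optimizing $\lambda$,
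\begin{equation}\label{width}
\E\max_j\Gamma_{\nu_j}\le Mm\sqrt{2\beta}.
\end{equation}
Write $\Gamma_{\nu_j}=\sum_if_{j,i}(Z_i)$, where $f_{j,i}$ lies in the convex hull $\mathcal H_i$ of the functions $\gamma_i(x,\cdot)$. Let $Z=Z_{[m]}$ and let $j(Z)$ be an index attaining $v(Z)$. Let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by an independent copy $Z_i'$, and put $f_i'=f_{j(Z^{(i)}),i}$. Define
\[
N_i=v(Z)-v(Z^{(i)})-f_i'(Z_i)+f_i'(Z_i').
\]
This is the loss from using the index $j(Z^{(i)})$ at the point $Z$, so $0\le N_i\le4M$. Since $f_i'$ is independent of $Z_i$, we have $\E N_i=\E f_{j(Z),i}(Z_i)$. By (\ref{width}), $\sum_i\E N_i^2\le4M^2m\sqrt{2\beta}$.

Let $\bar f_i=\E[f_i'|Z_{[i-1]}]\in\mathcal H_i$. Conditioning in the definition of $N_i$ gives
\[
\E[v|Z_{[i]}]-\E[v|Z_{[i-1]}]-\bar f_i(Z_i)=\E[N_i|Z_{[i]}]-\E[N_i|Z_{[i-1]}].
\]
These are martingale differences with second moments at most $\E N_i^2$. Therefore
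\begin{equation}\label{rem}
\E\Bigl|v-\E v-\sum_i\bar f_i(Z_i)\Bigr|\le2M(2\beta)^{1/4}\sqrt m .
\end{equation}

\emph{Step 3: comparison with a Gaussian.} Apply (\ref{rem}) to $v_1$ and $v_2$. It shows that $\xi$ is within $4M(2\beta)^{1/4}$ in $L^1$ of $\xi_m$, where $\xi_i=m^{-1/2}\sum_{k\le i}\zeta_k$ and the $\zeta_k$ are martingale differences bounded by $2M$. Their conditional variances are at most $\delta^2$, because $\mathcal H_k$ has $L^2$ diameter at most $\delta$.

Fix $\delta_1$ with $\delta<\delta_1<\sqrt{2\pi}\,\kappa\ln2$ and let $G$ be standard normal. The functions
\[
\psi_i(y)=\E\bigl(y+(\delta_1^2-i\delta^2/m)^{1/2}G-\theta\bigr)_+,\qquad0\le i\le m,
\]
are convex, with third derivatives bounded by $1/(\delta_1^2-\delta^2)$. Also $\psi_{i-1}(y)=\E\psi_i(y+\delta G/\sqrt m)$. Expanding $\psi_i$ to second order at $\xi_{i-1}$, as in Lindeberg's method, gives $\E\psi_i(\xi_i)\le\E\psi_{i-1}(\xi_{i-1})+O(m^{-3/2})$. Since $\psi_m(y)\ge(y-\theta)_+$, we obtain, uniformly in $\theta$,
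\begin{equation}\label{gauss}
\E(\xi-\theta)_+\le\Phi(\theta)+4M(2\beta)^{1/4}+O(m^{-1/2}),\qquad\Phi(\theta):=\E(\delta_1G-\theta)_+ .
\end{equation}

\emph{Step 4: $\Phi<\Lambda$ on $[0,\infty)$.} Let $f=\Lambda-\Phi$. Then $f(0)=\kappa\ln2-\delta_1/\sqrt{2\pi}>0$, $f'(0)=0$ and $f(\infty)=0$. Moreover,
\[
\ln\frac{\Lambda''(\theta)}{\Phi''(\theta)}=\text{const}+\frac{\theta^2}{2\delta_1^2}-2\ln\cosh\frac{\theta}{2\kappa}.
\]
This tends to infinity, and it is convex in $\theta^2$ because $\tanh(y)/y$ decreases. So $\{\theta\ge0:f''(\theta)\le0\}$ is a bounded interval $[\theta_1,\theta_2]$, which is nonempty since $f'(0)=f'(\infty)=0$.

On $[0,\theta_1]$ the function $f$ is nondecreasing, hence positive. On $[\theta_2,\infty)$ it is strictly convex and tends to zero, hence positive. Between the two it is concave, hence positive too.

Thus $\min_{[0,\theta_0]}f>0$. For small $\beta$ and large $m$, (\ref{gauss}) proves (\ref{logis}) on $[0,\theta_0]$.
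\end{proof}

\begin{lemma}\label{lem:ent}
Under (\ref{kappa}) and (\ref{rew}), there is an $m_0$, depending only on $M,\delta,\kappa,|\mathcal X|$, with the following property. If $m\ge m_0$ and each $X_t\in\mathcal X$ is a function of $Z_{[t+m-1]}$, then for every $n$,
\[
\sum_{t=1}^n\E\,\gamma_t(X_t,Z_t)\le\kappa\sqrt m\,H(X_{[n]}).
\]
\end{lemma}
\begin{proof}
Let $c=\kappa\sqrt m$. For $t>n$, redefine $\gamma_t=0$ and let $X_t$ be a fixed letter. Let $P$ denote the law of the process $X$. Only words of positive probability are considered.

Suppose a controller chooses the letter $x_i$ after seeing $Z_{[i+m-1]}$ and earns $\gamma_i(x_i,Z_i)+c\ln P(x_i|x_{[i-1]})$. Let $V_w$ be its optimal expected remaining payoff after a word $w$ of length $t$, given $Z_{[t+m]}$. Then $V_w=0$ for $t\ge n$, and
\begin{equation}\label{dp}
V_w=\max_x\{U_{wx}+c\ln P(x|w)\},\qquad U_{wx}=\gamma_{t+1}(x,Z_{t+1})+\E[V_{wx}|Z_{[t+m]}].
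\end{equation}
Both $V_w$ and $U_{wx}$ depend only on the \emph{window} $(Z_{t+1},\dots,Z_{t+m})$. The process $X$ is itself an admissible control, with expected payoff $\sum_t\E\gamma_t(X_t,Z_t)-cH(X_{[n]})$. It therefore suffices to prove $\E V_w\le0$ for all $w$. We use backward induction on $t$, with $\Gamma$ and $\mathcal V$ now referring to the window.

Once the value of the window is fixed, the controller may be restricted to rules that consult only the $Z_i$ with $i>t+m$. There are finitely many such rules. Each has conditional expected payoff $b+\Gamma_\nu$, where $\nu$ is the law of its next $m$ letters, and neither $b$ nor $\nu$ depends on the window. Thus $V_w$ and $U_{wx}$ are finite maxima of such functions. Since $|\Gamma_\nu|\le Mm$, each has oscillation at most $2Mm$. By the induction hypothesis, $\E U_{wx}\le0$, and $V_{w'}\le2Mm$ for all longer words $w'$.

Let $R_x$ be the law of $(X_{t+1},\dots,X_{t+m})$ given $X_{[t+1]}=wx$. The expected payoff after time $t+m$ is at most $2Mm$. Hence every function $b+\Gamma_\nu$ in the maximum for $U_{wx}$ has
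\[
b\le2Mm-c\,\ell(\nu,R_x).
\]
There are two cases.
\begin{itemize}
\item If $\E U_{wx}\ge-3Mm$, then $U_{wx}\ge-5Mm$ everywhere. A function with $\ell(\nu,R_x)>8Mm/c$ never attains the maximum and can be deleted. Put $U_x'=U_{wx}$.
\item If $\E U_{wx}<-3Mm$, then $U_{wx}\le-Mm\le\Gamma_\sigma$ for any fixed word $\sigma$. Put $U_x'=\Gamma_\sigma$ and replace $R_x$ by the point mass at $\sigma$.
\end{itemize}
In both cases $U_x'\ge U_{wx}$ and $\E U_x'\le0$. Let $R$ be the average of the $R_x$, and take $\beta$ from Lemma \ref{lem:max}. For large $m$ we have $8Mm/c+\ln|\mathcal X|\le\beta m$, so every $U_x'$ lies in $\mathcal V(R,\beta)$. Repeated use of Lemma \ref{lem:max} in (\ref{dp}) gives
\[
e^{\E V_w/c}\le\sum_xP(x|w)\,e^{\E U_x'/c}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Choose $\eta\in(0,1)$ and $\kappa$ such that (\ref{kappa}) holds with $\delta=d+2\eta$ and $\kappa\sqrt\tau<1-\eta$. This is possible because $\tau<\tau^*$. Let $m=\lfloor\tau/\eps^2\rfloor+1$, and take any code with look-ahead at most $m-1$.

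Let $k_{t,l}(x|z)=P(X_t^l=x|S_t^l=z,S_{\setminus t})$. Given $S_{[n]}$, the inputs $X_t^a$ and $X_t^b$ are independent by (\ref{ci}), as in \cite[Lemma 2]{SCYA}. Their laws form the pair $p_t^{S_t}$ built from these kernels. Consequently,
\[
I(\bW;Y_{[n]}|S_{[n]})\le\sum_t\bigl[H(Y_t|S_{[n]})-H(Y_t|\bX_t,S_t)\bigr]-J=\sum_t\E F_{S_t}(p_t^{S_t})-J .
\]
Lemma \ref{lem:lin}, applied for each value of $S_{\setminus t}$, supplies functions $\gamma_{t,l}$. Put
\[
\hat\gamma_{t,l}(x,z)=\frac{\gamma_{t,l}(x,z)}{1+\eps u_l(z,S_t)}.
\]
By (\ref{weak}), $\E[\hat\gamma_{t,l}(X_t^l,S_t^l)|S_{[n]}]=\langle k_{t,l},\gamma_{t,l}\rangle$. Hence
\begin{equation}\label{master}
I(\bW;Y_{[n]}|S_{[n]})\le n\uC+\eps\sum_{l,t}\E\,\hat\gamma_{t,l}(X_t^l,S_t^l)-J .
\end{equation}
The look-ahead has not been used so far.

Now condition on $(\bW,S_{[n]})$. The observations $Z_t=S_t^l$ are independent, and for small $\eps$ the functions $\hat\gamma_{t,l}$ satisfy (\ref{rew}) with $M=2M_0$. Apply Lemma \ref{lem:quant} to $X^l_{[n]}$, with $Y=Y_{[n]}$ and the estimates of Lemma \ref{lem:pred}. The resulting $\tilde X_t^l$ is a function of the observations up to time $t+m-1$, so Lemma \ref{lem:ent} applies to it for small $\eps$. Averaging over the conditioning,
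\[
\sum_t\E\,\hat\gamma_{t,l}(X_t^l,S_t^l)\le\frac{\kappa\sqrt m}{1-\eta}\,I(X^l_{[n]};Y_{[n]}|\bW,S_{[n]})+4M_0Ac_0J .
\]
The two input sequences are conditionally independent, so these two mutual informations add up to at most $J$. Substituting in (\ref{master}),
\[
I(\bW;Y_{[n]}|S_{[n]})\le n\uC+J\Bigl(\frac{\kappa\eps\sqrt m}{1-\eta}+8M_0Ac_0\eps-1\Bigr).
\]
Since $\eps\sqrt m\to\sqrt\tau$, the bracket is negative for small $\eps$. Fano's inequality now gives $C_L(\eps)\le\uC$.
\end{proof}

Together the two theorems determine the critical look-ahead.
\begin{corollary}\label{cor}
Under (A1) and (A2), $\lim_{\eps\to0}\eps^2L^*(\eps)=\tau^*$.
\end{corollary}

\begin{remark}
The threshold is caused by the feature that separates \cite{SCYA} from \cite{CY}: the receiver does not know the encoders' observations. If it knew them, the penalty $\ln2$ would be absent from the proof of Theorem \ref{th:ach}. Taking $m=1$ would then give a gain for every $\eps>0$, provided $d>0$.
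\end{remark}

\section{On the Size of the Gain and the Effect of Feedback}\label{beyond}
Theorem \ref{th:ach} shows only that the gain is positive. We now compare finite and unlimited look-ahead. Recall $\chi$ from (\ref{chi}).

\begin{theorem}\label{th:size}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] $C_\infty(\eps)=\uC+\frac12\chi\eps^2+o(\eps^2)$ as $\eps\to0$.
\item[(ii)] Let $p\in\Pi^*$. For each $l$, let $(B^l,\tilde B^l)$ be a pair of letters, both with law $p_l$, and put $d_l^2=\E\|g_l(B^l,\cdot)-g_l(\tilde B^l,\cdot)\|^2$. For every $\tau>0$,
\[
\liminf_{\eps\to0}\frac{C_{\lfloor\tau/\eps^2\rfloor}(\eps)-\uC}{\eps^2}\ge\frac1\tau\sum_l\Bigl(d_l\sqrt{\tau/2\pi}-\ln2\Bigr)_+ .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Both lower bounds use (\ref{block}) together with
\begin{equation}\label{sel}
I(T^a,T^b;Y_{[m]}|S_{[m]})\ge I(\bX_{[m]};Y_{[m]}|S_{[m]})-\sum_lH(X^l_{[m]}|T^l).
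\end{equation}

\emph{Achievability in (i).} Let $p$ attain $\chi$, and take the kernels $k_l(x|z)=p_l(x)(1+\eps g_l(x,z))$. Then $q=p$, and (\ref{taylor}) gives $I(\bX;Y|S)=\uC+\chi\eps^2+O(\eps^4)$. Expanding the logarithm gives $\sum_lI(X^l;S^l)=\frac12\chi\eps^2+O(\eps^3)$.

The strong functional representation lemma \cite{LEG} states that any pair $(Z,X)$ can be realized as $X=T(Z)$, with a random map $T$ independent of $Z$ and $H(X|T)\le I(X;Z)+\log_2(I(X;Z)+1)+4$ in bits. Apply it, independently for each encoder, to $m$ i.i.d.\ copies of $(S^l,X^l)$. Letting $m\to\infty$ in (\ref{sel}) gives $C_\infty(\eps)\ge I(\bX;Y|S)-\sum_lI(X^l;S^l)$.

\emph{Converse in (i).} Fix $\eta\in(0,1)$ and start from (\ref{master}). Given $(\bW,S_{[n]})$, the estimate $\hat X_t^l$ is a function of $Y_{[n]}$. Apply the inequality $\E_Pf\le D(P\|Q)+\ln\E_Qe^f$ to the posterior and prior laws of $S_t^l$, with $f=\eps\hat\gamma_{t,l}(\hat X_t^l,\cdot)/(1-\eta)$. This yields
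\[
\eps\,\E\,\hat\gamma_{t,l}(\hat X_t^l,S_t^l)\le(1-\eta)I(S_t^l;Y_{[n]}|\bW,S_{[n]})+\frac{\eps^2\,\E\|\gamma_{t,l}(\hat X_t^l,\cdot)\|^2}{2(1-\eta)}+O(\eps^3).
\]
Sum over $l$ and $t$. The $2n$ observations are conditionally independent, so the mutual informations add up to at most $J$. By Lemma \ref{lem:pred}, replacing $\hat X_t^l$ by $X_t^l$ on both sides costs $O(\eps)J\le\eta J$ in total. Now (\ref{master}) and (\ref{size}) give
\[
C_\infty(\eps)\le\uC+\frac{(\chi+\eta)\eps^2}{2(1-\eta)}+O(\eps^3),
\]
and $\eta$ is arbitrary.

\emph{Proof of (ii).} Let $m=\lfloor\tau/\eps^2\rfloor+1$. Call an encoder active if its term in the bound is positive. An inactive encoder ignores its observations and draws its word from $p_l^m$. The strategy of an active encoder consists of $m$ i.i.d.\ pairs $(B_i,\tilde B_i)$ distributed as $(B^l,\tilde B^l)$. It sends $B_{[m]}$ if
\[
\Xi_l=\sum_i\bigl[g_l(B_i,S_i^l)-g_l(\tilde B_i,S_i^l)\bigr]\ge0,
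\]
and $\tilde B_{[m]}$ otherwise. Thus $H(X^l_{[m]}|T^l)\le\ln2$.

Given $(B_{[m]},\tilde B_{[m]},S_{[m]})$, the sum $\Xi_l$ has independent bounded terms. Its conditional mean is a sum of $m$ i.i.d.\ centered terms of size $O(\eps)$, so it is bounded in probability. Its conditional variance divided by $m$ tends to $d_l^2>0$ in probability. By the Berry--Esseen theorem, the conditional probability of $\Xi_l\ge0$ tends to $1/2$ in probability.

The density of $P_{X^l_{[m]}|S_{[m]}}$ with respect to $p_l^m$ at a word $\sigma$ is
\[
P(\Xi_l\ge0|B_{[m]}=\sigma,S_{[m]})+P(\Xi_l<0|\tilde B_{[m]}=\sigma,S_{[m]}).
\]
It is at most $2$ and tends to $1$ in probability under $p_l^m\times P_S^m$. Hence $D_l:=\E D(P_{X^l_{[m]}|S_{[m]}}\|p_l^m)\to0$. For an inactive encoder $D_l=0$.

Let $e_i^l=\|P_{X_i^l|S_{[m]}}-p_l\|_1$. Pinsker's inequality and superadditivity of divergence from a product law give $\sum_i\E(e_i^l)^2\le2D_l$. By conditional independence of the inputs and data processing,
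\begin{align*}
I(\bX_{[m]};Y_{[m]}|S_{[m]})&\ge\sum_i\E D(K_{\bX_i,S_i}\|Q_{S_i})-D_a-D_b\\
&=m\uC+\sum_{l,i}\E\, r_l(X_i^l,S_i)+O\Bigl(\sum_i\E\, e_i^ae_i^b\Bigr)-D_a-D_b .
\end{align*}
The last three terms tend to zero. By (\ref{mean}), an inactive encoder contributes zero to the sum, and an active one contributes $\eps\E(\Xi_l)_+\to d_l\sqrt{\tau/2\pi}$. Substitute in (\ref{sel}) and divide by $m$.
\end{proof}

\begin{remark}[An example]
Let $S$ be uniform on $\{\pm1\}^2$ and let the inputs be $\pm1$. The output is the indicator of $\bX=S$, flipped with probability $0.1$. Each encoder observes its own coordinate of $S$ with crossover probability $(1-\eps)/2$. By strict concavity of $h$, only uniform inputs attain $\uC=h(0.3)-h(0.1)$. One finds $g_l(x,z)=0.2\,xz\ln(7/3)$, so
\[
d=0.4\ln(7/3),\qquad\chi=d^2/2,\qquad\tau^*\approx26.3 .
\]
With $\tilde B^l=-B^l$ we have $d_l=d$, so the gain is of order $\eps^2$ for every $\tau>\tau^*$. At $\tau=4\tau^*$ it is asymptotically at least the fraction $1/(\pi\ln2)>0.45$ of the non-causal gain. For every $\tau<\tau^*$ and small $\eps$ it is exactly zero.
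\end{remark}

Feedback can increase the sum-rate capacity of a MAC even without states. To isolate its interaction with look-ahead, take a single user, that is, $|\mathcal X^b|=1$. Let $C_L^{\rm fb}(\eps)$ be the capacity when the input $X_t$ may also depend on $(Y_{[t-1]},S_{[t-1]})$.

\begin{theorem}\label{th:fb}
Consider a single user, and assume (A1), (A2) and $d>0$. There are constants $c_1,c_2>0$ such that, for small $\eps$, $C_L^{\rm fb}(\eps)=\uC$ if $L\le c_1/\eps$ and $C_L^{\rm fb}(\eps)>\uC$ if $L\ge c_2/\eps$.
\end{theorem}
\begin{proof}
Take $p,x,x',\Delta$ as in the proof of Theorem \ref{th:ach}. Write $O_i=(Y_i,S_i)$ and $Q(y,s)=P_S(s)Q_s(y)$.

\emph{Achievability.} Choose $z^*$ with $\Delta(z^*)>0$. By (A2), there is a set $\mathcal O$ with $\beta=K_x(\mathcal O)-K_{x'}(\mathcal O)>0$. Consider the following rule for a block of length $m=L+1<\infty$. Send $X_1=x$ if $S_2^a=\dots=S_m^a=z^*$, an event of probability $\omega>0$, and send $X_1=x'$ otherwise. In the remaining $L$ uses send $x$ if $O_1\in\mathcal O$, and $x'$ otherwise.

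This rule and the fixed words are the inputs of a memoryless channel with output $O_{[m]}$. Mix the rule with words drawn from $p_a^m$, as in Theorem \ref{th:ach}. The derivative of the mutual information at weight zero is $D(P_{O_{[m]}}\|Q^m)-m\uC$, computed under the rule. The first letter contributes
\[
D(P_{O_1}\|Q)=\uC-I(X_1;O_1)\ge\uC-\omega D(K_x\|K_{x'}).
\]
Given $O_1$, the later inputs are known. By the chain rule and (\ref{mean}), the later letters contribute at least
\[
\sum_{i=2}^m\E D(K_{X_i,S_i}\|Q_{S_i})=L\uC+\eps L\,\E\bigl[1_{\{O_1\in\mathcal O\}}\Delta(S_2^a)\bigr]=L\uC+\eps L\beta\omega\Delta(z^*).
\]
So the derivative is positive once $\eps L>D(K_x\|K_{x'})/(\beta\Delta(z^*))$.

\emph{Converse.} Define $J$ by the sum $\sum_tI(X_t;Y_t|\bW,S_{[n]},Y_{[t-1]})$. The proof of Lemma \ref{lem:pred} is unchanged, because $S_t$ is fed back only after $X_t$ is sent. Bound $H(Y_{[n]}|S_{[n]})$ by $-\sum_t\E\ln Q_{S_t}(Y_t)$. Then (\ref{mean}) and $\bar r_a\le0$ give
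\[
I(\bW;Y_{[n]}|S_{[n]})\le n\uC+\eps\sum_t\E\, g_a(X_t,S_t^a)-J .
\]
Since $X_t-S_t^a-S_t$ is a Markov chain, we may replace $g_a$ here by $\hat g_t(x,z)=g_a(x,z)/(1+\eps u_a(z,S_t))$. This function has mean zero in $z$ given $S_{[n]}$.

Realize each $Y_i$ as a function of $X_i$, $S_i$ and independent noise. Fix $t$ and run a second copy of the system with the same states and noise. Let it agree with the first before time $t-L$. From then on, let its input be the estimate $\hat\bx_i$ of Lemma \ref{lem:pred}, evaluated on its own past outputs.

Its input $X_t'$ is independent of $S_t^a$ given $S_{[n]}$, so $\E\,\hat g_t(X_t',S_t^a)=0$. Also $X_t'=X_t$ unless $X_i\ne\hat X_i$ for some $i$ with $t-L\le i\le t$. Therefore $\sum_t\E\,\hat g_t(X_t,S_t^a)\le4M_0(L+1)c_0J$. This proves $C_L^{\rm fb}(\eps)\le\uC$ when $4M_0c_0\eps(L+1)\le1$.
\end{proof}

\begin{remark}
Fix $\tau<\tau^*$. By Theorems \ref{th:conv} and \ref{th:fb}, for small $\eps$ feedback strictly increases capacity at every look-ahead between $c_2/\eps$ and $\tau/\eps^2$. The effect exhibited in \cite{FB} thus occurs for every single-user channel satisfying the assumptions of Theorem \ref{th:fb}.
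\end{remark}

\section{Conclusion and Remarks}\label{conc}
For an FS-MAC with complete CSIR that satisfies (A1) and (A2) and has $d>0$, conditionally independent observations of strength $\eps$ first increase the sum-rate capacity at look-ahead $(\tau^*+o(1))/\eps^2$. Asymptotically, no scheme obtains a gain earlier than one binary choice per block. The results concern the sum rate and the limit $\eps\to0$. Assumption (A2) excludes channels such as the binary adder, where the reactions of the two encoders can cancel at the receiver. The threshold for such channels, the exact gain at finite $\tau>\tau^*$, and the sharp constant in Theorem \ref{th:fb} are not determined here.

\end{document}
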